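# Exact Local Minimizers of Sub-Sampled Non-Convex Finite Sums: A Sharp Threshold under Third-Order Smoothness and Gradient Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for non-convex finite sums guarantee approximate second-order stationarity, which does not place their output near a local minimizer. We show that the randomness of sampling can close this gap.

Consider $n\gtrsim d^3$ functions on $\mathbb R^d$ with Lipschitz third derivatives and bounded gradient and Hessian differences. Suppose that their sub-sampled averages confine descent to a ball, and that their gradients disagree along every direction of low curvature. The functions are otherwise arbitrary. Hold out order $dn^{2/3}$ of them at random. With probability $0.99$, a Newton-type method with access to all $n$ functions then reaches, in polynomial time, the region of quadratic convergence of a *non-degenerate local minimizer* of the average of the rest.

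The exponent $2/3$ is sharp. If at most $n^{2/3}/2$ functions are held out, no finite query budget suffices over this class, even for $d=2$. If only the Hessian is assumed Lipschitz, no sample size suffices. Finally, for bounded i.i.d. losses in a finite-dimensional function space, such as polynomials of fixed degree, analogous assumptions give a local minimizer of the full empirical risk from polynomially many samples, with nothing held out.

## 1 Introduction

This paper concerns the non-convex problem

$$
\min_{x\in\mathbb R^d}\ F_S(x),\qquad F_S(x):=\frac1{|S|}\sum_{i\in S}f_i(x), \tag{1}
$$

where $f_1,\dots,f_n$ are smooth and $S\subseteq\{1,\dots,n\}$ is a uniformly random subset of a given size. For example, $S$ may be the training part of a random split of a data set.

A main reason to use curvature in such problems is to reach a local minimizer. This goal motivates the inexact trust region (TR) and adaptive cubic regularization (ARC) methods of Yao, Xu, Roosta-Khorasani and Mahoney [1]. Their guarantee, like that of cubic regularization itself [2], is $(\epsilon_g,\epsilon_H)$-optimality:

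$$
\|\nabla F(x)\|\le\epsilon_g,\qquad \nabla^2F(x)\succeq-\epsilon_HI. \tag{2}
$$

A point satisfying (2) may lie on a nearly flat plateau, far from every local minimizer. The usual remedy is to assume that such plateaus do not exist, through a strict saddle or Morse condition.

We ask whether sampling removes the need for this assumption. Sampling is a weak source of randomness. It has no density, it may perturb the gradient only along a lattice of spacing $1/|S|$, and an adversary can try to prepare a plateau for every lattice point. Whether the adversary succeeds turns out to depend on a precise balance between smoothness and sample size. Table 1 summarizes the outcome.

**Table 1.** Guarantees for smooth non-convex problems. The last four rows assume confinement and gradient diversity (Section 2), with fixed constants.

| Result | Randomness in the instance | Further assumption | Conclusion |
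|---|---|---|---|
| Inexact TR/ARC [1] | none | Lipschitz Hessian | point satisfying (2) |
| [8, 9] | none | strict saddle property | local minimizer |
| [10] | i.i.d. data | strongly Morse population risk | non-degenerate empirical critical points |
| **Theorem 1** | $Cdn^{2/3}\le n/2$ terms held out | Lipschitz third derivative | local minimizer |
| **Theorem 3** | i.i.d. data, none held out | Lipschitz third derivative, finite-dimensional losses | local minimizer |
| **Theorem 4** | at most $n^{2/3}/2$ terms held out | Lipschitz third derivative | no finite query bound |
| **Theorem 4** | any sample size | Lipschitz Hessian | no finite query bound |

### 1.1 Contributions

Let $m=|S|$ and $k=\min\{m,n-m\}$. Let the third derivatives be Hölder continuous with exponent $\nu\in[0,1]$. Under the assumptions of Section 2, we prove the following.

- **An algorithm for worst-case data (Section 3.1).** A polynomial-time method finds a point from which Newton's method converges quadratically to a non-degenerate local minimizer of $F_S$. It never returns a false answer. Its failure probability is at most a constant times $m^{1/(2+\nu)}$ times the expected uniform gap between held-out and training loss. This is $O\big(\sqrt{d\,m^{2/(2+\nu)}/k}\big)$.

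- **No hold-out for i.i.d. data (Section 3.2).** Suppose that the losses are i.i.d. and bounded in a $D$-dimensional space of $C^4$ functions. Then the same output can be computed for the full empirical risk, with failure probability $\mathrm{poly}(d,D)\,n^{-1/17}$.

- **A matching lower bound (Section 3.3).** If $k\le m^{2/(2+\nu)}$, no algorithm with a finite query budget can reliably approximate even an exact stationary point of $F_S$. For $\nu=0$, which is the Lipschitz-Hessian setting of [1], this covers every sample size.

Section 4 applies the first result to a ridge-regularized version of the sigmoid least-squares problem used in [1].

### 1.2 Related work

The cost of reaching (2), or its first-order part, has been studied with inexact derivatives [1, 3], with few Hessian evaluations [4], and for finite sums, where matching or nearly matching bounds are now known [5, 6]. These bounds are polynomial in the inverse tolerances and give no control on the distance to a minimizer. In the worst case, even deciding local minimality is NP-hard [7].

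Convergence to local minimizers is known under the strict saddle property [8, 9]. The closest statistical result is that of Mei, Bai and Montanari [10], who show that the empirical risk inherits non-degeneracy from a strongly Morse population risk. We assume no such property. The population risk, or the full sum, may be constant on an open set.

Our model is a form of smoothed analysis [11]. Such analyses usually add continuous noise to the instance, as in combinatorial local search [12]. Cortild and Cartis [13] add a random positive semidefinite quadratic to a smooth objective and bound expected iteration counts. Here the objective that is minimized contains no added noise.

Several ingredients have precedents:

- Following solutions from a random neighboring instance is familiar from homotopy methods for polynomial systems [14]. Tracking minimizers as the sample changes is used for convex problems in [15].
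- The link between replacing one sample and generalization comes from algorithmic stability [16].
- Trying both signs of a curvature step appears in [1]. Longer steps under third-order smoothness appear in [17, 18], and third-order escape directions in [19].
- Our reduction for i.i.d. data is in the spirit of sample amplification [20], and it uses Zhai's central limit theorem [21].
- Our lower bound uses the principle of a path revealed one piece per query [22, 23].

## 2 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm and the induced norms of matrices and tensors. The closed ball of radius $R$ about the starting point $0$ is $B_R$. We set $S^c=\{1,\dots,n\}\setminus S$. Running times refer to real arithmetic with oracle access to values, gradients and Hessians.

Our target is a version of Smale's approximate zero [24].

**Definition 1 (Newton point).** Let $\lambda>0$. A point $x$ is a *$\lambda$-Newton point* of a function $h$ if there is $x^*$ with

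$$
\nabla h(x^*)=0,\qquad \nabla^2h(x^*)\succeq\tfrac\lambda2I,
$$

and the pure Newton iterates from $x^{(0)}=x$ are well defined and satisfy $\|x^{(i)}-x^*\|\le10^{-2^i}$ for all $i\ge0$.

From such a point, $O(\log\log(1/\epsilon))$ further steps locate a strict local minimizer to accuracy $\epsilon$.

**Assumption 1 (Regularity).** Each $f_i$ is $C^3$. There are $\nu\in[0,1]$ and $M,K>0$ such that, for all $i,j$ and all $x,y\in B_{R+1}$,

$$
\|\nabla^3f_i(x)-\nabla^3f_i(y)\|\le M\|x-y\|^\nu,
$$

$$
\|\nabla f_i(x)-\nabla f_j(x)\|\le K,\qquad \|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le K.
$$

For $\nu=0$, the first inequality holds whenever the Hessians are $M/2$-Lipschitz.

**Assumption 2 (Confinement).** There is $\Delta>0$ such that every $S$ of size $m$ satisfies

$$
F_S(x)>F_S(0)\ \text{ for } R<\|x\|\le R+1,\qquad F_S(0)-\min_{B_R}F_S\le\Delta .
$$

Some condition of this kind is needed for a local minimizer to exist. It holds, for instance, for non-negative losses with a ridge penalty.

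**Assumption 3 (Gradient diversity).** There are $\kappa>0$ and $\lambda_0\in(0,\infty]$ with the following property. If $x\in B_R$, $\|u\|=1$, and $\langle u,\nabla^2F_S(x)u\rangle<\lambda_0$ for some $S$ of size $m$, then

$$
\frac1{n^2}\sum_{i,j=1}^n\big|\langle\nabla f_i(x)-\nabla f_j(x),u\rangle\big|\ge\kappa .
$$

Assumption 3 excludes cases such as $f_1=\dots=f_n$, where sampling changes nothing. Given Assumption 1, it holds with $\lambda_0=\infty$ if the covariance of the component gradients is at least $(\kappa K/2)I$ on $B_R$. It places no restriction on the landscape of the full sum, since adding one function to every $f_i$ leaves this covariance unchanged.

## 3 Main Results

This section states the algorithms and their guarantees. The proofs are in Appendix A. The algorithms use the parameters

$$
r=\min\Big\{1,\ \frac{\kappa}{4K},\ \Big(\frac{\lambda_0}{M}\Big)^{\frac1{1+\nu}},\ \Big(\frac{\kappa}{16Mm}\Big)^{\frac1{2+\nu}}\Big\},
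$$

$$
\lambda=Mr^{1+\nu},\qquad \eta=\frac1{2000\,d^{3/2}},\qquad \theta=\eta^2\lambda r^2. \tag{3}
$$

Algorithm 1 is a descent routine for one objective. Algorithm 2 applies it along a random sequence of samples that ends at $S$. A *random swap* replaces a uniformly chosen element of a set by an independent, uniformly chosen element of its complement. All other choices are made by fixed deterministic rules.

> **Algorithm 1: Settle$(h,x)$**
>
> 1. Compute $g=\nabla h(x)$ and $H=\nabla^2h(x)$.
> 2. If $\lambda_{\min}(H)<\lambda$, choose a unit vector $u$ with $\langle u,Hu\rangle<\lambda$. The trial steps are $\pm ru$.
> 3. Otherwise set $P=\sqrt\lambda\,r\,H^{-1/2}$. The trial steps are $P(\pm e_i\pm e_j\pm e_l)/3$ for all $i,j,l\le d$ and all signs. If $g\ne0$, add the scaled Newton step $-\eta P^2g/\|Pg\|$.
> 4. If a trial step $s$ has $h(x+s)\le h(x)-\theta$, replace $x$ by $x+s$ and go to Step 1.
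> 5. Return $x$. Label it *flat*, with direction $u$, if Step 2 applied. Otherwise label it *certified*.

> **Algorithm 2: Newton Tracking under Swaps**
>
> **Input:** the set $S$ and an integer $N\ge1$.
>
> 1. Draw $T$ uniformly from $\{0,\dots,N-1\}$ and set $S_T=S$. For $t=T,\dots,1$, obtain $S_{t-1}$ from $S_t$ by a random swap.
> 2. Set $x_0=\mathrm{Settle}(F_{S_0},0)$.
> 3. For $t=1,\dots,T$:
>    - Let $y_t$ minimize $F_{S_t}$ among $0$, $x_{t-1}$ and, if $x_{t-1}$ is flat with direction $u_{t-1}$, the points $x_{t-1}\pm ru_{t-1}$.
>    - Set $x_t=\mathrm{Settle}(F_{S_t},y_t)$.
> 4. Return $x_T$ if it is certified. Otherwise report failure.

An *iteration* is one pass through Steps 1–4 of Algorithm 1. It uses one gradient, one Hessian and $O(d^3)$ values of the current objective.

**Remark (Where the threshold comes from).** Take $\nu=1$. At a flat point, a move of length $r$ along either $u$ or $-u$ costs $O(r^4)$. A swap changes the slope along $u$ by about $1/m$. With $r\asymp m^{-1/3}$, the method therefore gains about $r/m$ after each flat stage.

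On the other hand, a swap raises the objective on average by $1/m$ times the difference between held-out and training loss. That difference is $O(k^{-1/2})$. Since the objective is bounded below, the long-run fraction of flat stages is $O(m^{1/3}k^{-1/2})$. Generating the swaps backward from $S$ makes the given sample a typical stage.

### 3.1 Random Sub-Samples of Arbitrary Data

Let $1\le m\le n-1$, and let $S$ be uniform among the subsets of size $m$. Let $\Gamma>0$ satisfy

$$
\mathbb E\sup_{x\in B_R}\big(F_{S^c}(x)-F_S(x)\big)\le\Gamma. \tag{4}
$$

**Theorem 1 (Exact local minimization).** *Let Assumptions 1–3 hold, and run Algorithm 2 with $N=\lceil m\Delta/\Gamma\rceil$.*

1. *Every returned point is a $\lambda$-Newton point of $F_S$.*
2. *The probability of failure, over $S$ and the algorithm's choices, is at most $8\Gamma/(\kappa r)$.*
3. *The number of iterations is always at most $N(1+\Delta/\theta)$. Its expectation is at most $N+(2\Delta+\Gamma/m)/\theta$.*

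A standard uniform bound gives an explicit form.

**Corollary 2.** *Under Assumptions 1–3, one may take $\Gamma=2KR\sqrt{d/k}$. The failure probability is then at most*

$$
\frac{16KR}{\kappa r}\sqrt{\frac dk}\ \le\ C\sqrt{\frac{d\,m^{2/(2+\nu)}}{k}}, \tag{5}
$$

*where $C$ is bounded by a polynomial in $K,M,R,1/\kappa$ and $1/\lambda_0$.*

For $\nu=1$, holding out $k=\lceil C^2dn^{2/3}/p^2\rceil$ terms gives failure probability at most $p$, provided $k\le n/2$. With $p$ and the constants of Section 2 fixed, the expected number of iterations is then $O(d^3n^{4/3})$. For an even split, the failure probability is $O(\sqrt d\,n^{-1/6})$.

### 3.2 I.I.D. Data without a Hold-Out Set

Algorithm 2 needs terms outside $S$. For finite-dimensional families of losses, the randomness of i.i.d. data can take their place.

Let $\Phi:\mathbb R^d\to\mathbb R^D$ be $C^4$ and write $\Phi_w(x)=\langle w,\Phi(x)\rangle$. We observe i.i.d. vectors $w_1,\dots,w_n$ from an unknown distribution with mean $\mu$. The losses are $f_i=\Phi_{w_i}$. Polynomial losses of degree at most $q$ have this form with $D=\binom{d+q}{q}$.

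**Assumption 4 (Finite-dimensional i.i.d. losses).** There are $K,R\ge1$ and $\kappa,\gamma\in(0,1]$ such that:

- $\|w_i\|\le1$ almost surely;
- for every $w\in\mathbb R^D$, the function $\Phi_w$ and its first four derivatives have norm at most $K\|w\|$ on $B_{R+1}$;
- $\Phi_\mu(x)\ge\Phi_\mu(0)+\gamma$ for $R<\|x\|\le R+1$;
- $\mathbb E|\langle\nabla f_1(x)-\nabla f_2(x),u\rangle|\ge\kappa$ for all $x\in B_R$ and all unit vectors $u$.

**Theorem 3 (Full empirical risk).** *Under Assumption 4, there is a randomized algorithm that is given $w_1,\dots,w_n$, the constants of the assumption, and oracle access to $\Phi$ and its first two derivatives, and has the following guarantee. With probability at least $1-Cn^{-1/17}$, it returns a $\lambda$-Newton point of*

$$
F=\frac1n\sum_{i=1}^nf_i,\qquad\text{with }\lambda\ge n^{-5/8}/C.
$$

*Here $C$ is bounded by a polynomial in $d,D,K,R,1/\kappa$ and $1/\gamma$. The running time is polynomial in these quantities and $n$.*

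The distribution may be discrete, and the population risk $\Phi_\mu$ need not have any non-degenerate critical point. We do not claim that the exponent $1/17$ is optimal.

### 3.3 Sharpness of the Threshold

For the lower bound, a *query* at $x$ returns the values and all existing derivatives of every $f_i$ at $x$. The algorithm also knows $S$.

**Theorem 4 (No finite budget below the threshold).** *There is an absolute constant $M_0$ with the following property. Let $\nu\in[0,1]$, let $n$ be a multiple of $4$, and let $1\le m\le n$ satisfy*

$$
k=\min\{m,n-m\}\le m^{2/(2+\nu)}.
$$

*For every $Q$ and every randomized algorithm making at most $Q$ queries, there are $f_1,\dots,f_n$ on $\mathbb R^2$ such that:*

1. *Assumptions 1–3 hold with $M=M_0$, $K=R=2$, $\Delta=3$, $\kappa=1/2$ and $\lambda_0=\infty$. The Hessians are $M_0$-Lipschitz on $B_3$.*
2. *With probability at least $0.97$, the output is at distance at least $m^{-1/(2+\nu)}/1600$ from every stationary point of $F_S$.*

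*Moreover, suppose that the bound on the fourth derivative is removed from Assumption 4. Then conclusion 2 holds for the full empirical risk of an i.i.d. instance with $d=2$, $D=3$ and absolute constants, with distance $n^{-1/2}/1600$.*

A Newton point can be refined to this accuracy with a bounded number of queries. Theorem 4 therefore also rules out finding Newton points reliably. Together with Corollary 2, it places the transition at $k\asymp m^{2/(2+\nu)}$ for fixed $d\ge2$ and $\nu>0$. The case $m=n$ shows that Assumptions 1–3 do not make the problem tractable without sampling.

Above the threshold, the dependence of (5) on $m$ and $k$ is also optimal.

**Proposition 5.** *For $\nu\in[0,1]$, even $n$ and $1\le m<n$, there is a one-dimensional instance satisfying Assumptions 1–3 with absolute constants such that $F_S$ has no non-degenerate local minimizer with probability at least*

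$$
c\min\big\{1,\ m^{1/(2+\nu)}/\sqrt k\big\}.
$$

*Here $c>0$ is absolute.*

## 4 An Example: Sigmoid Least Squares

The experiments in [1] use binary classification with a squared loss. We add a ridge penalty and take

$$
f_i(x)=\big(y_i-\phi(\langle a_i,x\rangle)\big)^2+\frac\alpha2\|x\|^2,\qquad \phi(t)=\frac1{1+e^{-t}},
$$

with $y_i\in\{0,1\}$, $\|a_i\|\le1$ and $0<\alpha\le1$. Call the data *$\omega$-inseparable*, for $\omega>0$, if for every $u$ at least $\omega n$ indices satisfy $(2y_i-1)\langle a_i,u\rangle\le0$.

**Corollary 6.** *Take any $\omega$-inseparable data set and hold out $k$ points at random, where $1\le k\le n/2$. Algorithm 2 returns a Newton point of the training objective with probability at least*

$$
1-C\,\omega^{-4/3}\alpha^{-11/6}\,\frac{n^{1/3}}{\sqrt k},
$$

*where $C$ is absolute. Its running time is polynomial in $n,d,1/\alpha$ and $1/\omega$.*

The probability bound does not depend on the dimension, and the data need not follow any statistical model.

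## 5 Conclusions

Under confinement, gradient diversity and third-order smoothness, a random split of an arbitrary finite sum makes exact local minimization tractable. For Lipschitz third derivatives, the number of terms that must be held out grows as $n^{2/3}$. The customary Lipschitz-Hessian assumption lies exactly at the boundary where sampling stops being sufficient.

Unlike the methods of [1], our algorithms use bounds on the problem constants and exact derivatives of each sampled objective. We have not tested them numerically. Two questions remain open: whether Theorem 3 extends to infinite-dimensional families of losses, and whether further smoothness lowers the threshold while keeping polynomial dependence on $d$.

## Appendix A. Proofs of the Main Theorems

Section A.1 analyzes the two exits of Algorithm 1. Sections A.2–A.4 prove the three theorems, and Section A.5 treats the example.

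### A.1 The Descent Routine

Every trial step has length at most $r\le1$, because $\|P\|\le r$ in Step 3. By induction, each call to Algorithm 1 starts at a point of $B_{R+1}$ whose value is at most the value at $0$. Assumption 2 places this point, and every accepted iterate, in $B_R$. Hence all trial points lie in $B_{R+1}$, and each call accepts at most $\Delta/\theta$ steps.

The first lemma shows that a certified point is a Newton point. The conclusion survives a small change of the objective, which we need for Theorem 3.

**Lemma 7 (Certified points).** *Let $x\in B_R$ be certified for $h=F_S$. Let $e$ be a $C^3$ function whose first three derivatives have norm at most*

$$
\rho:=\eta\lambda r
$$

*on the ball of radius $r$ about $x$. Then $x$ is a $\lambda$-Newton point of $h+e$.*

*Proof.* For $\|y\|\le1$ define

$$
\hat h(y)=\frac{h(x+Py)-h(x)}{\lambda r^2},
$$

and define $\hat e$ in the same way. Write $\hat g=\nabla\hat h(0)$ and $\mathcal T=\nabla^3\hat h(0)$. By the choice of $P$ and Assumption 1,

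$$
\nabla^2\hat h(0)=I,\qquad \|\nabla^3\hat h(y)-\mathcal T\|\le\frac{Mr^{3+\nu}}{\lambda r^2}=1. \tag{6}
$$

Every trial step $Py$ was rejected, so $\hat h(y)>-\eta^2$ for each of them.

We first bound $\mathcal T$. Let $p(y)=\langle\hat g,y\rangle+\frac16\mathcal T[y,y,y]$. For signs $s=(s_1,s_2,s_3)$ put $y_s=(s_1e_i+s_2e_j+s_3e_l)/3$. Taylor's theorem and (6) give

$$
-\eta^2<\hat h(\pm y_s)\le\pm p(y_s)+\tfrac12+\tfrac16 ,
$$

so $|p(y_s)|\le1$. By multilinearity, whether or not $i,j,l$ are distinct,

$$
\frac18\sum_ss_1s_2s_3\,p(y_s)=\frac1{27}\mathcal T[e_i,e_j,e_l].
$$

Every entry of $\mathcal T$ is thus at most $27$ in absolute value, and $\|\mathcal T\|\le27d^{3/2}$.

The first three derivatives of $\hat e$ have norm at most $r\rho/(\lambda r^2)=\eta$. Consequently both $\hat h$ and $q:=\hat h+\hat e$ have third derivative bounded on the unit ball by

$$
29d^{3/2}\le\frac1{64\eta}.
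$$

If $\hat g\ne0$, the scaled Newton step corresponds to $y=-\eta\hat g/\|\hat g\|$. Its rejection gives

$$
-\eta^2<-\eta\|\hat g\|+\frac{\eta^2}2+\frac{\eta^2}{384}.
$$

In all cases, therefore, $\|\hat g\|\le2\eta$ and $\|\nabla q(0)\|\le3\eta$.

On the ball $\|y\|\le16\eta$ we have $\nabla^2q(y)\succeq(1-\eta-\frac14)I\succeq\frac12I$. It follows that

$$
\langle\nabla q(y),y\rangle\ge\tfrac12\|y\|^2-3\eta\|y\|.
$$

The minimizer $y^*$ of $q$ on this ball thus satisfies $\|y^*\|\le6\eta$ and $\nabla q(y^*)=0$.

If $\|y-y^*\|\le6\eta$, the Newton iterate $y^+$ from $y$ satisfies

$$
\|y^+-y^*\|\le\|\nabla^2q(y)^{-1}\|\cdot\frac{\|y-y^*\|^2}{2\cdot64\eta}\le\frac{\|y-y^*\|^2}{64\eta}.
$$

Starting from $0$, the $i$-th error is at most $64\eta\,(6/64)^{2^i}\le10^{-2^i}$. Newton's method is affine invariant and $\|P\|\le1$, so the same bound holds for $h+e$ with $x^*=x+Py^*$. Finally, $\nabla^2q(y^*)\succeq\frac12I$ gives $\nabla^2(h+e)(x^*)\succeq\frac12H\succeq\frac\lambda2I$. ∎

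**Lemma 8 (Flat points).** *If $x\in B_R$ is returned as flat for $h=F_S$, with direction $u$, then for both signs*

$$
h(x\pm ru)-h(x)\le2\lambda r^2 .
$$

*Proof.* The odd Taylor terms cancel in the symmetric difference, so

$$
h(x+ru)+h(x-ru)-2h(x)\le r^2\langle u,Hu\rangle+\tfrac13Mr^{3+\nu}\le\tfrac43\lambda r^2 .
$$

Both steps were rejected, so each increment exceeds $-\theta$. Each is therefore at most $\frac43\lambda r^2+\theta\le2\lambda r^2$. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

The next lemma shows that one swap makes a decrease available at any flat point.

**Lemma 9 (Gain from a swap).** *Fix $S$, and let $x\in B_R$ be flat for $F_S$ with direction $u$. If $S'$ is a random swap of $S$, then*

$$
\mathbb E\Big[F_{S'}(x)-\min_\pm F_{S'}(x\pm ru)\Big]\ge\frac{\kappa r}{4m}.
$$

*Proof.* Put $X_l=\langle\nabla f_l(x),u\rangle$. Let $i\in S$ be the removed index and $j\in S^c$ the added one, and set $\bar X=\mathbb E|X_i-X_j|$.

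By the triangle inequality through $X_j$, two independent uniform indices of $S$ give a mean absolute difference of at most $2\bar X$. The same holds for $S^c$. Hence $n^{-2}\sum_{l,l'}|X_l-X_{l'}|\le2\bar X$. Since $\lambda\le\lambda_0$, Assumption 3 gives $\bar X\ge\kappa/2$.

Now $F_{S'}=F_S+(f_j-f_i)/m$. Choose the sign of the step opposite to that of $X_j-X_i$. Lemma 8 and Assumption 1 yield

$$
F_{S'}(x)-\min_\pm F_{S'}(x\pm ru)\ge\frac{r|X_j-X_i|}m-\frac{Kr^2}{2m}-2Mr^{3+\nu}.
$$

The first term has expectation at least $\kappa r/(2m)$. By (3), each subtracted term is at most $\kappa r/(8m)$. ∎

**Proof of Theorem 1.** Part 1 is Lemma 7 with $e=0$.

For Part 2, consider a *forward run*. Draw $S_0$ uniformly, generate $S_1,\dots,S_N$ by successive random swaps, and define $x_0,\dots,x_N$ by Steps 2 and 3 of Algorithm 2.

The swap kernel is symmetric, so the chain is stationary and reversible under the uniform distribution. Conditionally on $T$, the sequence $(S_0,\dots,S_T)$ in Algorithm 2 therefore has the same law as in the forward run. The point $x_t$ is a function of $S_0,\dots,S_t$ alone. Thus the failure probability equals $N^{-1}\sum_{t<N}p_t$, where $p_t$ is the probability that $x_t$ is flat in the forward run.

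In that run, set

$$
V_t=F_{S_t}(x_t),\qquad G_{t+1}=F_{S_{t+1}}(x_t)-V_{t+1}\ge0 .
$$

Given $S_0,\dots,S_t$, the next swap is uniform. Lemma 9 gives $\mathbb EG_{t+1}\ge p_t\kappa r/(4m)$. Also,

$$
\mathbb E\big[F_{S_{t+1}}(x_t)-V_t\,\big|\,S_0,\dots,S_t\big]=\frac{F_{S_t^c}(x_t)-F_{S_t}(x_t)}m .
$$

Since $x_t\in B_R$ and $S_t$ is uniform, (4) bounds the expectation of the right side by $\Gamma/m$.

Put $G_0=F_{S_0}(0)-V_0\ge0$. We have $V_N\ge F_{S_N}(0)-\Delta$ and $\mathbb EF_{S_N}(0)=\mathbb EF_{S_0}(0)$. Telescoping gives

$$
\frac{\kappa r}{4m}\sum_{t<N}p_t\ \le\ \sum_{t=0}^N\mathbb EG_t\ \le\ \Delta+\frac{N\Gamma}m . \tag{7}
$$

Since $N\ge m\Delta/\Gamma$, Part 2 follows.

For Part 3, there are at most $N$ calls to Algorithm 1. Each has one final iteration and at most $\Delta/\theta$ accepted steps. More precisely, call $t$ accepts at most $G_t/\theta$ steps. The expectation bound follows from (7) and $N\le1+m\Delta/\Gamma$. ∎

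For Corollary 2 we use a standard estimate. Let $\psi_1,\dots,\psi_k$ be $L$-Lipschitz on a subset of a ball of radius $R'$ in $\mathbb R^{d'}$, and let $s_1,\dots,s_k$ be independent uniform signs. Then

$$
\mathbb E\sup_x\frac1k\sum_{l=1}^ks_l\psi_l(x)\le2LR'\sqrt{d'/k}. \tag{8}
$$

Indeed, replacing the signs by standard Gaussians costs a factor of at most $\sqrt{\pi/2}$. The resulting process has increments of variance at most $L^2\|x-y\|^2/k$. The Sudakov–Fernique inequality [25] bounds its expected supremum by that of $Lk^{-1/2}\langle\xi,x\rangle$ with $\xi\sim N(0,I_{d'})$.

**Proof of Corollary 2.** Given $S$, draw $i_1,\dots,i_k$ from $S$ and $j_1,\dots,j_k$ from $S^c$, uniformly without replacement. By Jensen's inequality, the left side of (4) is at most

$$
\mathbb E\sup_{x\in B_R}\frac1k\sum_l(f_{j_l}-f_{i_l})(x).
$$

Unconditionally, the $2k$ indices form a uniform sequence of distinct elements. Their law is unchanged when any $i_l$ is exchanged with $j_l$. Hence

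$$
\mathbb E\sup_{B_R}(F_{S^c}-F_S)\le\mathbb E\sup_{x\in B_R}\frac1k\sum_ls_l(f_{j_l}-f_{i_l})(x). \tag{9}
$$

Each difference is $K$-Lipschitz, so (8) gives the stated $\Gamma$. Theorem 1 and (3) give (5). ∎

### A.3 Proof of Theorem 3

We write a slight perturbation of $F$ as a sub-sampled average of an auxiliary finite sum. We then show that this sum is nearly independent of the sub-sample, so that Theorem 1 applies. Lemma 7 removes the perturbation.

We use two known facts. First, two Gaussians with the same covariance $\Lambda\succ0$, whose means differ by $a$, are within $\frac12\|\Lambda^{-1/2}a\|$ in total variation. The second is the following.

**Zhai's theorem [21, Theorem 1.1].** *Let $X_1,\dots,X_\ell\in\mathbb R^D$ be i.i.d. with mean zero, covariance $\Sigma$, and $\|X_i\|\le b$ almost surely. Then, in quadratic Wasserstein distance,*

$$
W_2\Big(\ell^{-1/2}\sum_iX_i,\ N(0,\Sigma)\Big)\le\frac{5b\sqrt D\,(1+\log\ell)}{\sqrt\ell}.
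$$

Below, $C$ denotes a quantity bounded by a polynomial in $d,D,K,R,1/\kappa$ and $1/\gamma$. It may change between occurrences.

**The algorithm.** Set

$$
m=\lceil n^{3/4}\rceil,\qquad \beta=n^{-3/16},\qquad A=\{1,\dots,2m\}.
$$

We may assume $2m\le n/2$, since otherwise $n$ is bounded and the claim is vacuous for large $C$. Compute the parameters (3) from the constants

$$
\nu=1,\quad \tilde M=2K,\quad \tilde K=2\beta K,\quad \tilde\kappa=\beta\kappa/4,\quad \tilde\Delta=4K,\quad \lambda_0=\infty . \tag{10}
$$

This gives

$$
r=\min\Big\{\frac{\kappa}{32K},\Big(\frac{\beta\kappa}{128Km}\Big)^{1/3}\Big\}\ge\frac{n^{-5/16}}C .
$$

Hence $\lambda\ge n^{-5/8}/C$ and $\rho=2K\eta r^3\ge n^{-15/16}/C$. Put

$$
\tau=\frac{\rho}{K(\sqrt D+\sqrt{2\log n})}\le\beta .
$$

Independently of the data, draw a uniform $m$-subset $S\subset A$ and a vector $\xi\sim N(0,I_D)$. Let $\bar w$ be the mean of all $n$ vectors, and let $w_S$ be the mean over $S$. Define

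$$
v=\bar w-\beta w_S+\tau\xi,\qquad \tilde f_i=\Phi_{v+\beta w_i}\quad(i\in A).
$$

The average of the $\tilde f_i$ over $S$ is exactly

$$
\tilde F_S=F+\tau\Phi_\xi . \tag{11}
$$

Run Algorithm 2 on $(\tilde f_i)_{i\in A}$ and $S$, with $\Gamma=2\tilde KR\sqrt{d/m}$ and $N=\lceil m\tilde\Delta/\Gamma\rceil$. Report failure if it exceeds $N(1+\tilde\Delta/\theta)$ iterations. The running time is polynomial.

**Step 1: an ideal instance.** For the analysis, replace $v$ by

$$
v'=\bar w-\beta\mu+\tau\xi .
$$

The resulting finite sum is independent of $S$. We check that it satisfies Assumptions 1–3 with the constants (10), except with probability $Cn^{-3/16}$.

For every $i\in A$,

$$
\|v'+\beta w_i-\mu\|\le\|\bar w-\mu\|+2\beta+\tau\|\xi\|.
$$

The right side has expectation at most $Cn^{-3/16}$. By Markov's inequality, it is at most $\gamma/(4K)$ except with probability $Cn^{-3/16}$. On this event every coefficient vector has norm at most $2$. Every component also exceeds its value at $0$ by at least $\gamma/2$ on the shell $R<\|x\|\le R+1$. Differences of components equal $\beta\Phi_{w_i-w_j}$. Assumptions 1 and 2 follow.

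For Assumption 3, let $U(x,u)$ be the average of $|\langle\nabla\Phi_{w_i-w_j}(x),u\rangle|$ over distinct $i,j\in A$. Then $\mathbb EU(x,u)\ge\kappa$.

Write $U$ as the average, over perfect matchings of $A$, of the mean over the $m$ matched pairs. For a fixed matching these $m$ terms are i.i.d., and each is $2\sqrt2K$-Lipschitz in $(x,u)$. Jensen's inequality, symmetrization and (8) give

$$
\mathbb E\sup_{x\in B_R,\ \|u\|=1}|U(x,u)-\mathbb EU(x,u)|\le C/\sqrt m .
$$

Thus $U\ge\kappa/2$ everywhere, except with probability $Cn^{-3/8}$. Including the pairs $i=j$ loses at most a factor of $2$. This gives Assumption 3 with $\tilde\kappa=\beta\kappa/4$.

Conditionally on an ideal instance that satisfies the assumptions, Corollary 2 bounds the failure probability by

$$
\frac{16\tilde KR}{\tilde\kappa r}\sqrt{\frac dm}\le Cn^{5/16-3/8}=Cn^{-1/16}.
$$

Let $\mathcal E$ be the event that the instance satisfies the assumptions and Algorithm 2 returns a certified point. In the ideal experiment, $\mathcal E$ has probability at least $1-Cn^{-1/16}$.

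**Step 2: comparison with the actual instance.** Condition on $S$ and $(w_i)_{i\in A}$. For a fixed vector $c$ we then have $v'=c+Y$ and $v=c+Y-a$, where

$$
Y=\frac1n\sum_{i\notin A}(w_i-\mu)+\tau\xi,\qquad a=\beta(w_S-\mu).
$$

Let $\Sigma$ be the covariance of $w_1$, and put $\ell=n-2m\ge n/2$. By Zhai's theorem, the first term of $Y$ can be coupled with $N(0,\ell n^{-2}\Sigma)$ at expected distance at most

$$
W=10\sqrt D\,(1+\log n)/n .
$$

After adding the independent term $\tau\xi$, the law of $Y$ is within $W/(2\tau)$ in total variation of $N(0,\Lambda)$, where $\Lambda=\ell n^{-2}\Sigma+\tau^2I$. The conditional laws of $v$ and $v'$ are therefore within

$$
W/\tau+\tfrac12\|\Lambda^{-1/2}a\|
$$

of each other.

We have $W/\tau\le Cn^{-1/16}(1+\log n)^{3/2}$. Since $\mathbb E[aa^\top]=\beta^2\Sigma/m$ and $\Lambda\succeq\Sigma/(2n)$,

$$
\mathbb E\|\Lambda^{-1/2}a\|^2=\frac{\beta^2}m\operatorname{tr}(\Lambda^{-1}\Sigma)\le\frac{2nD\beta^2}m\le2Dn^{-1/8}.
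$$

So the laws of $((w_i)_{i\in A},S,v)$ and $((w_i)_{i\in A},S,v')$ are within $Cn^{-1/17}$ in total variation. The event $\mathcal E$ depends only on this triple and on the independent choices inside Algorithm 2. It thus has probability at least $1-Cn^{-1/17}$ in the actual experiment.

**Step 3: removing the perturbation.** With probability at least $1-1/n$, we have $\|\xi\|\le\sqrt D+\sqrt{2\log n}$. The first three derivatives of $e=-\tau\Phi_\xi$ then have norm at most $\rho$ on $B_{R+1}$. If $\mathcal E$ also holds, Lemma 7 and (11) show that the output is a $\lambda$-Newton point of $\tilde F_S+e=F$. ∎

### A.4 Proofs of Theorem 4 and Proposition 5

We build a convex function with one nearly flat cell for each likely value of the sampling error. We then hide the stationary point within each cell. Put

$$
\delta=\tfrac1{20}\,m^{-1/(2+\nu)}.
$$

**Step 1: hiding a stationary point.** Let $c_0=0$, and draw $c_1,\dots,c_{Q+1}$ independently and uniformly from $B_{\delta/8}\subset\mathbb R^2$. For $0<\zeta<\delta/8$, let $U_l$ be the open $\zeta$-neighborhood of the segment $[c_{l-1},c_l]$.

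Fix a point $y$ and an index $l\ge2$. If $y\in U_l$, then either $\|y-c_{l-1}\|\le\sqrt{\zeta\delta}$, or $c_l$ lies in a cone with apex $c_{l-1}$, axis through $y$, and angle $O(\sqrt{\zeta/\delta})$. Hence $\mathbb P(y\in U_l)=O(\sqrt{\zeta/\delta})$, uniformly in $y$. Fix $\zeta$ so small that

$$
\sup_y\mathbb P(y\in U_l)\le\frac1{100(Q+1)^2}\qquad(l\ge2). \tag{12}
$$

Let $\varphi_l$ be the indicator of the $\zeta/2$-neighborhood of $[c_{l-1},c_l]$, mollified at radius $\zeta/4$. Let $\Theta_l$ be the time-one flow of the vector field $(c_{l-1}-c_l)\varphi_l$. This smooth diffeomorphism is the identity outside a compact subset of $U_l$, and $\Theta_l(c_l)=c_{l-1}$. Define

$$
\chi_0(y)=\tfrac12\|y\|^2,\qquad \chi_l=\chi_{l-1}\circ\Theta_l,\qquad b_l=\chi_l-\chi_0 .
$$

By induction, $c_l$ is the only stationary point of $\chi_l$. Each $b_l$ is supported in the interior of $B_{\delta/4}$. Its $C^4$ norm has a bound that depends only on $Q$ and $\zeta$.

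**Step 2: the finite sum.** Fix a smooth non-decreasing function $\sigma$ with $\sigma(t+1)=\sigma(t)+1$ and $\sigma=0$ on $[-\frac14,\frac14]$. For $0<\varepsilon<1/(m\delta)$ define $\psi$ by

$$
\psi(0)=0,\qquad \psi'(t)=\Big(\frac1m-\varepsilon\delta\Big)\sigma(t/\delta)+\varepsilon t .
$$

Then $\psi$ is strictly convex and non-negative. Let $\mathcal Z=\{z\in\mathbb Z^2:\delta\|z\|\le\frac12\}$, and set

$$
\Psi_0(x)=\psi(x_1)+\psi(x_2)+(\|x\|^2-1)_+^5,\qquad
\Psi(x)=\Psi_0(x)+\varepsilon\sum_{z\in\mathcal Z}b_{Q+1}(x-\delta z).
$$

Let $a_1,\dots,a_n$ contain $n/4$ copies of each of $\pm e_1,\pm e_2$, and define

$$
f_i(x)=\Psi(x)-\langle a_i,x\rangle .
$$

Choose $\varepsilon$, independently of the $c_l$, so small that $\varepsilon\le 1/(4m)$ and $\varepsilon\|b_{Q+1}\|_{C^4}\le1/(4m)$.

We verify conclusion 1.

- *Regularity.* The function $\sigma''$ is bounded and Lipschitz. So $\psi'''$ has size $O(1/(m\delta^2))=O(1)$ and $\nu$-Hölder constant $O(1/(m\delta^{2+\nu}))=O(1)$. The remaining terms of $\Psi$ have $C^4$ norm $O(1)$ on $B_3$. Differences of components are linear, with gradient norm at most $2$.
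- *Confinement.* For $2<\|x\|\le3$, the term $(\|x\|^2-1)_+^5$ exceeds $243$, so $F_S(x)>F_S(0)$. On $B_2$ we have $F_S\ge-\frac94$, while $F_S(0)\le\frac14$.
- *Diversity.* The $a_i$ have mean zero. By Jensen's inequality, the average in Assumption 3 is at least $n^{-1}\sum_i|\langle a_i,u\rangle|=(|u_1|+|u_2|)/2\ge\frac12$.

**Step 3: the stationary points of $F_S$.** Put $z=\sum_{i\in S}a_i\in\mathbb Z^2$, so that $F_S(x)=\Psi(x)-\langle z,x\rangle/m$. We have

$$
\mathbb E\|z\|^2=\frac{m(n-m)}{n-1}\le k,\qquad\text{so}\qquad \mathbb P(z\notin\mathcal Z)\le4\delta^2k\le\frac1{100}. \tag{13}
$$

Suppose $z\in\mathcal Z$. On the disc of radius $\delta/4$ about $\delta z'$, for $z'\in\mathcal Z$,

$$
\nabla\Psi_0(x)-\frac zm=\frac{z'-z}m+\varepsilon(x-\delta z').
$$

In particular, the strictly convex function $\Psi_0(x)-\langle z,x\rangle/m$ is stationary only at $\delta z$. There are three regions to consider.

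- Outside the discs, $F_S$ agrees locally with this convex function and has no stationary point.
- On a disc with $z'\ne z$, the term $(z'-z)/m$ has norm at least $1/m$. The other terms of $\nabla F_S$ have total norm at most $1/(2m)$.
- On the disc about $\delta z$, the function $F_S$ equals $\varepsilon\chi_{Q+1}(x-\delta z)$ plus a constant.

The only stationary point of $F_S$ is therefore $\delta z+c_{Q+1}$.

**Step 4: the queries.** Fix $S$ and the algorithm's random seed. Consider a hybrid run in which query $l$ is answered with $b_l$ in place of $b_{Q+1}$. In this run, query $l$ depends only on $c_1,\dots,c_{l-1}$. Let $y_l$ be its offset from a nearest point of $\delta\mathbb Z^2$.

For $l'>l$, the set $U_{l'}$ is independent of $y_l$. By (12), with probability at least $0.99$ we have $y_l\notin U_{l'}$ for all $l<l'\le Q+1$. On this event $b_l$ and $b_{Q+1}$ agree near $y_l$ for each $l$, so the hybrid and actual runs coincide.

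The hybrid output is independent of $c_{Q+1}$. It lies within $\delta/80$ of $\delta z+c_{Q+1}$ with probability at most $(8/80)^2=0.01$.

Combining these two bounds with (13), the actual output is at distance at least $\delta/80$ from every stationary point with probability at least $0.97$. This holds on average over $c_1,\dots,c_{Q+1}$, and hence for some fixed choice of them.

**The i.i.d. case.** Take $\nu=0$ and $m=n$, and draw the $a_i$ independently and uniformly from $\{\pm e_1,\pm e_2\}$. Then $\mathbb E\|z\|^2=n$, so $\mathbb P(z\notin\mathcal Z)\le4\delta^2n=0.01$. Steps 3 and 4 apply unchanged.

The losses have the form $\Phi_{w_i}$ with $\Phi=\sqrt2\,(\Psi,x_1,x_2)$ and $w_i=(1,-a_i)/\sqrt2$. On $B_3$, the function $\Psi$ and its first three derivatives are bounded by absolute constants. Step 2 gives the last two conditions of Assumption 4, with $R=2$, $\gamma=1$ and $\kappa=\frac12$. ∎

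**Proof of Proposition 5.** Use $\psi$ with $\varepsilon=0$, and let

$$
f_i(x)=\psi(x)+(x^2-1)_+^5-a_ix,
$$

where half of the $a_i$ equal $1$ and half equal $-1$. The assumptions follow as in Step 2.

Put $z=\sum_{i\in S}a_i$ and $t=1/(2\delta)=10m^{1/(2+\nu)}$. If $|z|\le t$, the convex function $F_S$ is minimized on an interval of positive length. It then has no non-degenerate local minimizer.

The variable $z$ is an affine image of a hypergeometric variable. It is symmetric and unimodal on a lattice of spacing $2$, and its variance is at most $k$. Thus $\mathbb P(|z|\le2\sqrt k)\ge\frac34$. This proves the claim when $t\ge2\sqrt k$. Otherwise, unimodality gives

$$
\mathbb P(|z|\le t)\ge\frac34\cdot\frac{t-1}{2\sqrt k+1}\ge c\,\frac{m^{1/(2+\nu)}}{\sqrt k}. \qquad ∎
$$

### A.5 Proof of Corollary 6

Let $\ell_i(t)=(y_i-\phi(t))^2$. Its first four derivatives are bounded by absolute constants. The ridge term cancels in differences and has zero third derivative. So Assumption 1 holds with $\nu=1$ and absolute $K,M$. Since $F_S(0)=\frac14$ and the losses are non-negative, Assumption 2 holds with $R=(2\alpha)^{-1/2}$ and $\Delta=\frac14$.

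For Assumption 3, the inequality $|\phi''|\le\phi'$ gives

$$
\ell_i''=2(\phi')^2-2(y_i-\phi)\phi''\ge-|\ell_i'| .
$$

Put $X_i=\ell_i'(\langle a_i,x\rangle)\langle a_i,u\rangle$ for a unit vector $u$. Then

$$
\langle u,\nabla^2F_S(x)u\rangle\ge\alpha-\frac1m\sum_{i\in S}|X_i| .
$$

If the left side is below $\lambda_0=\alpha/2$, then $n^{-1}\sum_i|X_i|\ge\alpha/4$, because $m\ge n/2$.

The sign of $\ell_i'$ is $-(2y_i-1)$. Inseparability, applied to $u$ and to $-u$, shows that at least $\omega n$ of the $X_j$ are non-negative and at least $\omega n$ are non-positive. For each $i$, at least $\omega n$ indices $j$ therefore satisfy $|X_i-X_j|\ge|X_i|$. Assumption 3 follows with $\kappa=\omega\alpha/4$.

To bound $\Gamma$, cancel the ridge terms in (9) and split the right side into two sums. Each $\ell_i$ is $\frac12$-Lipschitz. The Rademacher contraction inequality [25] bounds the contribution of each sum by

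$$
\frac R{2k}\,\mathbb E\Big\|\sum_ls_la_{i_l}\Big\|\le\frac R{2\sqrt k}.
$$

Hence we may take $\Gamma=R/\sqrt k$.

If $n\ge\kappa^{-2}$, then (3) gives $r\ge c(\kappa/n)^{1/3}$ for an absolute $c>0$. Theorem 1 bounds the failure probability by

$$
C\alpha^{-1/2}\kappa^{-4/3}\,n^{1/3}/\sqrt k,
$$

which is the stated bound. If $n<\kappa^{-2}$, this expression exceeds $1$ for $C\ge1$, and the bound is trivial. The running time follows from Part 3 of Theorem 1. ∎
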